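# Universality of $\ell^1$-Regularization with Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear convergence of $\ell^1$-regularization is equivalent to restricted injectivity together with a range condition. These conditions are costly: for all $s$-sparse vectors in $\mathbb R^N$ they require of the order of $s\log(N/s)$ measurements, whereas algebraic methods need only $2s$. We show that this cost is not due to convexity. We consider *lifted* $\ell^1$-functionals, which contain auxiliary variables and may be adapted to the operator, and solution sets that are unions of rational subspaces. A lifted functional with linear convergence on the whole set can be constructed in polynomial time if and only if the noise-free problem can be solved in polynomial time by some algorithm. For well-conditioned operators, the functional also attains the error constant of any given polynomial time method, up to an absolute factor. In particular, one linear program of polynomial size recovers every real $s$-sparse vector from $2s$ measurements. For arbitrary symmetric cones, the analogous rate is attained by a norm that is computable in polynomial time.

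**Key words.** $\ell^1$-Regularization, Sparsity, Convergence Rates, Range Condition, Compressed Sensing, Linear Programming, Diophantine Approximation.

**AMS subject classifications.** 65J20; 65F22; 90C05; 94A12

## 1 Introduction

Many reconstruction problems lead to an under-determined equation

$$\mathbf Ax=y^\dagger \tag{1.1}$$

with an $m\times N$ matrix $\mathbf A$, where the desired solution $x^\dagger$ lies in a non-convex set $\Sigma$, the *model*. The standard example is the set of $s$-sparse vectors. Only data $y$ with $\|y-y^\dagger\|\le\delta$ are available, and a method *converges linearly* if its error is at most a constant multiple of $\delta$. We study two methods based on a convex functional $\mathrm R$:

*Residual method*: Find a solution $x^\delta$ of

$$\mathrm R(x)\to\min\qquad\text{subject to }\|\mathbf Ax-y\|\le\delta. \tag{1.2}$$

*Tikhonov regularization*: For $\alpha=C\delta>0$, find a minimizer $x_\alpha$ of

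$$\|\mathbf Ax-y\|^2+\alpha\mathrm R(x). \tag{1.3}$$

For $\mathrm R=\|\cdot\|_1$, Grasmair, Haltmeier and Scherzer [14] proved that (1.3) converges linearly at $x^\dagger$ if and only if $\mathbf A$ is injective on a certain coordinate subspace and the *range condition*

$$\mathbf A^*\eta\in\partial\mathrm R(x^\dagger) \tag{1.4}$$

holds for some $\eta$. Criteria for other given functionals can be found in [10, 20].

Some form of injectivity is needed by every method. The range condition is specific to convex minimization, and it has a price. If $\ell^1$-minimization recovers all $s$-sparse vectors, $s\ge2$, then $m$ is at least of order $s\log(N/s)$ [12, 19]. Prony's method recovers them in polynomial time from $2s$ measurements, a performance that $\ell^1$-minimization matches for non-negative vectors [9]. Limitations of convex penalties are also known for simultaneously structured models [21] and for regression with random design [6], and the search for the best convex functional for a model is an active subject [7, 25]. In all these works the functional is chosen without reference to $\mathbf A$.

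In this paper we ask when linear convergence can be achieved by a convex functional that may be adapted to $\mathbf A$ but has to remain tractable. The answer is that it can be achieved whenever any polynomial time algorithm achieves it. For sparsity models it even suffices to use *lifted $\ell^1$-functionals*

$$\mathrm R(x)=\|x\|_1+\min_v\|\mathbf Dx+\mathbf Ev\|_1 \tag{1.5}$$

with rational matrices $\mathbf D$, $\mathbf E$. Auxiliary variables of this kind are familiar from total generalized variation [4].

Our main result is Theorem 4.3. If $\Sigma$ is a union of rational subspaces, then a functional (1.5) with linear convergence on $\Sigma$ can be constructed in polynomial time if and only if (1.1) can be solved on $\Sigma$ in polynomial time for exact integer data. Moreover, every polynomial time method with error at most $\kappa\delta$ gives rise to a functional (1.5) with

$$\|x^\delta-x^\dagger\|\le 2\bigl(10\kappa+\|\mathbf A^+\|\bigr)\,\delta ,$$

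where $\mathbf A^+$ is the pseudoinverse. Consequently, $2s$ measurements suffice for the recovery of all $s$-sparse vectors by a linear program of polynomial size (Theorem 5.1). We are not aware of an earlier convex program of polynomial size that does this with $O(s)$ measurements. Theorem 5.4 treats arbitrary symmetric cones.

The closest earlier results come from other fields. Every continuous map is the solution map of some parametric convex program [1], and every continuous piecewise affine map is obtained from a parametric linear program [15]. The latter construction works with a list of the pieces, of which a sparse decoder has at least $\binom Ns$. Linear programs of small size can simulate Boolean circuits [8], but they must be given the binary digits of the input. In (1.2), one fixed functional has to act on the real vector $y$ and be exact for solutions whose entries differ by arbitrarily many orders of magnitude. A fixed small linear program cannot always replace a fast algorithm, as the matching polytope shows [22]. Piecewise linear circuits are known to approximate efficiently computable Lipschitz functions [11] and to be related to lifted linear programs [16]. To pass from approximation to exactness, we develop a continuous version of the decomposition of Frank and Tardos [13].

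The results are finite dimensional and concern what convex regularization can achieve in principle. The functional encodes the given algorithm, and its coefficients have polynomially many digits. We do not propose it as a faster numerical method.

## 2 Notational Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $t_+=\max\{t,0\}$. A vector $x$ is *$\mathrm R$-minimizing* if $\mathrm R(x)\le\mathrm R(x')$ whenever $\mathbf Ax'=\mathbf Ax$. The matrix $\mathbf A\neq0$ has rational entries, while solutions and data are real.

**Definition 2.1.** A *model* is a non-empty set $\Sigma\subset\mathbb R^N$ with $t\Sigma\subset\Sigma$ for all $t\in\mathbb R$. It is a *subspace model of height $h\in\mathbb N$* if it is a union of subspaces $V$, each spanned by integer vectors with entries of modulus at most $h$.

The $s$-sparse vectors form a subspace model of height one. So do the vectors supported on the members of any other family of index sets.

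Statements about polynomial time refer to a family of pairs $(\mathbf A,\Sigma)$ indexed by binary strings. The index is an additional input of every algorithm. We assume that $\mathbf A$, $h$, and the rational constants $\kappa>0$ below can be computed from it in polynomial time. No list of the subspaces is required.

**Definition 2.2.**

(1) An *exact decoder* is a map $\Delta_0\colon\mathbb Z^m\to\mathbb Q^N$ with $\Delta_0(\mathbf Ax)=x$ whenever $x\in\Sigma$ and $\mathbf Ax\in\mathbb Z^m$. It has *constant $\kappa$* if

$$\|\Delta_0(p)-x\|\le\kappa\|p-\mathbf Ax\|\qquad\text{for all }p\in\mathbb Z^m,\ x\in\Sigma. \tag{2.1}$$

(2) A *linearly convergent method with constant $\kappa$* assigns to all rational $y$ and $\delta>0$ a vector $\mathcal M(y,\delta)\in\mathbb Q^N$ such that $\|\mathcal M(y,\delta)-x\|\le\kappa\delta$ whenever $x\in\Sigma$ and $\|\mathbf Ax-y\|\le\delta$.

Applying either estimate to zero data and to $\pm x$ shows that

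$$\|x\|\le\kappa\|\mathbf Ax\|\qquad\text{for }x\in\Sigma. \tag{2.2}$$

**Lemma 2.3.** *For a subspace model one can compute in polynomial time an integer $H$ such that, for each of its subspaces $V$ and each $p\in\mathbb Z^m$, the following hold:*

- *If $p\notin\mathbf AV$, then $\operatorname{dist}(p,\mathbf AV)\ge1/H$.*
- *If $\mathbf A$ is injective on $V$ and $p=\mathbf Ax$ with $x\in V$, then the entries of $x$ are rational with denominators at most $H^2$.*

*Proof.* Let $a$ be a common denominator of the entries of $\mathbf A$, and put $H=(mNh\max_{i,j}|a\mathbf A_{ij}|)^m$. Among the spanning vectors of $V$ choose $b_1,\dots,b_r$ such that the integer vectors $a\mathbf Ab_i$ form a basis of $\mathbf AV$. Their Gram determinant $g$ is at most $H^2$ by Hadamard's inequality. If $p\notin\mathbf AV$, adjoining $p$ yields the Gram determinant $g\operatorname{dist}(p,\mathbf AV)^2$, which is a positive integer. In the second case $x=\sum t_ib_i$, and Cramer's rule for the normal equations shows that $gt_i\in\mathbb Z$. □

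The next lemma removes the dependence on the noise level by Lepskii's balancing argument [18]. It is proved in the Appendix.

**Lemma 2.4.** *If a subspace model admits a linearly convergent polynomial time method with constant $\kappa$, then it admits a polynomial time exact decoder with constant $9\kappa$.*

We use the standard facts that rational linear systems and linear programs are solvable in polynomial time [23], and that a polynomial time algorithm on inputs of a given length can be converted in polynomial time into a Boolean circuit. We also need the following result of Lenstra, Lenstra and Lovász [17, Proposition 1.39].

**Proposition 2.5.** *Given $d\in\mathbb Q^m$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time $p\in\mathbb Z^m$ and $q\in\mathbb Z$ with*

$$\|qd-p\|_\infty\le\varepsilon,\qquad 1\le q\le2^{m(m+1)/4}\varepsilon^{-m}.$$

## 3 Lifted Regularization

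In this section we reduce linear convergence to a property of the $\mathrm R$-minimizing vectors, and then show how these vectors can be prescribed.

**Lemma 3.1.** *Let $\mathrm R$ be a norm on $\mathbb R^N$ with $\mathrm R(\mathbf A^+y)\le K\|y\|$ for all $y$. Assume that*

$$\|x-x^\dagger\|\le c\|\mathbf A(x-x^\dagger)\|\qquad\text{for all $\mathrm R$-minimizing $x$ and all }x^\dagger\in\Sigma. \tag{3.1}$$

*Then every $x^\dagger\in\Sigma$ is the unique $\mathrm R$-minimizing solution of $\mathbf Ax=\mathbf Ax^\dagger$ and satisfies the range condition (1.4). If $\|y-\mathbf Ax^\dagger\|\le\delta$ and $\alpha>0$, then*

$$\|x^\delta-x^\dagger\|\le2c\delta,\qquad\|x_\alpha-x^\dagger\|\le c\,(\delta+K\alpha/2). \tag{3.2}$$

*Proof.* Minimizing solutions exist, and (3.1) forces them to equal $x^\dagger$. The function

$$F(z):=\min\{\mathrm R(x):\mathbf Ax=z\} \tag{3.3}$$

is a norm on $\operatorname{ran}(\mathbf A)$ whose subgradients have length at most $K$. If $\eta\in\partial F(\mathbf Ax^\dagger)$, then $\mathrm R(x)\ge F(\mathbf Ax)\ge\mathrm R(x^\dagger)+\langle\eta,\mathbf A(x-x^\dagger)\rangle$, which is (1.4).

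Both $x^\delta$ and $x_\alpha$ are $\mathrm R$-minimizing, and $\|\mathbf A(x^\delta-x^\dagger)\|\le2\delta$. Let $\hat y$ be the projection of $y$ onto $\operatorname{ran}(\mathbf A)$. Since $\mathbf Ax_\alpha$ minimizes $\|z-\hat y\|^2+\alpha F(z)$, we have $2(\hat y-\mathbf Ax_\alpha)\in\alpha\,\partial F(\mathbf Ax_\alpha)$. Hence $\|\mathbf A(x_\alpha-x^\dagger)\|\le K\alpha/2+\delta$. Now (3.2) follows from (3.1). □

**Definition 3.2.** A *network* with input $y\in\mathbb R^m$ computes real numbers $u_1,\dots,u_T$ successively from the equations

$$u_j+\sum_{i=1}^{r_j}\omega_{ji}\min\{u_j,\ell_{ji}\}=\ell_{j0}. \tag{3.4}$$

Here $r_j\ge0$, the $\omega_{ji}$ are positive rationals, and the $\ell_{ji}$ are rational linear forms in $(y,u_1,\dots,u_{j-1})$. The output consists of some of the $u_j$.

The left hand side of (3.4) increases in $u_j$ with slope at least one. Thus there is a unique solution $\varphi_j(y,u_1,\dots,u_{j-1})$. If the values of the forms change by $t_0,\dots,t_{r_j}$, the solution changes by at most $|t_0|+\sum_i\omega_{ji}|t_i|$. We can therefore compute an integer $L\ge1$ such that all $\varphi_j$ are $L$-Lipschitz for the $\ell^1$-norm. The vector $\bar u(y)$ of all computed values is then $(1+L)^T$-Lipschitz for this norm, and $\bar u(0)=0$.

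Networks can form linear combinations by taking $r_j=0$. They can also form maxima, and hence minima, because $u=\max\{a,b\}$ solves $u+\min\{u,2a-b\}=2a$.

**Lemma 3.3.** *Let a network compute $\Delta\colon\mathbb R^m\to\mathbb R^N$. One can construct in polynomial time a function*

$$G(y,v)=\|\mathbf P(y,v)\|_1+\ell(y,v)$$

*with $\mathbf P$ and $\ell$ linear and rational, a linear map $\Pi$ that selects coordinates, and an integer $K_0\ge1$ with the following property. For every $y$ there exists $\bar v$ with $\Pi\bar v=\Delta(y)$, $|\ell(y,\bar v)|\le K_0\|y\|_\infty$, and*

$$G(y,v)\ge G(y,\bar v)+\|\Pi v-\Delta(y)\|_1\qquad\text{for all }v. \tag{3.5}$$

*Proof.* Let $v=(u,z)$, with one variable $z_{ji}$ for each minimum in (3.4), and let $\Pi$ select the outputs. Define

$$\psi_j:=\Bigl(\ell_{j0}-u_j-\sum_i\omega_{ji}z_{ji}\Bigr)_++\sum_i\omega_{ji}\bigl((z_{ji}-u_j)_++(z_{ji}-\ell_{ji})_+\bigr)$$

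and

$$G:=\sum_{j=1}^T(2L+1)^{T-j}(u_j+2\psi_j).$$

Since $2t_+=|t|+t$, the function $G$ has the required form. Let $\bar v$ consist of $\bar u=\bar u(y)$ and $\bar z_{ji}=\min\{\bar u_j,\ell_{ji}(y,\bar u)\}$. All $\psi_j$ vanish at $\bar v$, and the Lipschitz bound for $\bar u$ provides $K_0$.

For arbitrary $v$ we have $\psi_j\ge\ell_{j0}-u_j-\sum_i\omega_{ji}\min\{u_j,\ell_{ji}\}$. The slope bound for (3.4) thus gives $\psi_j\ge(\varphi_j-u_j)_+$. Put $e_j=|u_j-\bar u_j|$. Because $|\varphi_j-\bar u_j|\le L\sum_{i<j}e_i$, we obtain

$$u_j+2\psi_j\ge\varphi_j+|u_j-\varphi_j|\ge\bar u_j+e_j-2L\sum_{i<j}e_i.$$

Multiply by $(2L+1)^{T-j}$ and sum over $j$. The coefficient of $e_i$ is

$$(2L+1)^{T-i}-2L\sum_{j>i}(2L+1)^{T-j}=1,$$

and (3.5) follows. □

The linear term $\ell$ is not allowed in (1.5). For odd maps it can be removed by a majority vote.

**Proposition 3.4.** *Let a network compute an odd map $\Delta\colon\mathbb R^m\to\mathbb R^N$. One can construct in polynomial time a seminorm $f(y,x)=\min_v\|\mathbf D_0y+\mathbf D_1x+\mathbf E_0v\|_1$ with rational matrices such that*

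$$f(y,x)\ge f(y,\Delta(y))+\|x-\Delta(y)\|_1\qquad\text{for all }y,\ x. \tag{3.6}$$

*Proof.* With the notation of Lemma 3.3, define for $\tau\in\mathbb R$

$$g_\tau(y,x):=\min_v\Bigl(\|\mathbf P(y,v)\|_1+|\ell(y,v)+\tau|+\|x-\Pi v\|_1\Bigr).$$

By (3.5), the expression in brackets is at least $G(y,\bar v)+\tau+\|x-\Delta(y)\|_1$. If $\tau\ge K_0\|y\|_\infty$, equality holds at $v=\bar v$. In this case

$$g_\tau(y,x)-g_\tau(y,\Delta(y))=\|x-\Delta(y)\|_1. \tag{3.7}$$

Since $g_{-\tau}(y,x)=g_\tau(-y,-x)$ and $\Delta$ is odd, (3.7) holds whenever $|\tau|\ge K_0\|y\|_\infty$. For every other $\tau$, its left hand side is at least $-\|x-\Delta(y)\|_1$, because $g_\tau(y,\cdot)$ is $1$-Lipschitz for the $\ell^1$-norm.

Now consider the linear forms

$$\tau_l(y):=K_0\,m!\,(2m)^{m^2}\sum_{i=1}^ml^{\,i-1}y_i,\qquad l=1,\dots,2m-1.$$

Cramer's rule for the integer Vandermonde matrix shows that among any $m$ of them, one satisfies $|\tau_l(y)|\ge K_0\|y\|_\infty$. Thus this inequality holds for at least $m$ indices and fails for at most $m-1$. Consequently $f(y,x):=\sum_lg_{\tau_l(y)}(y,x)$ satisfies (3.6). With a separate copy of $v$ in each summand, it has the required form. □

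## 4 Necessary and Sufficient Conditions

It remains to turn a decoder into a network. A network is continuous and therefore cannot compute the digits of its input. The next lemma shows that it can compute the digits of $m+1$ nearby grid points, each multiplied by a weight.

**Lemma 4.1.** *Let a Boolean circuit compute a map $\gamma$ from the grid $([-1,1]\cap2^{-B}\mathbb Z)^m$ to rational vectors. In time polynomial in $m$, $B$ and the size of the circuit, one can construct a network that computes*

$$w\mapsto\sum_{k=0}^m\lambda_k\gamma(d_k).$$

*Here the weights $\lambda_k\ge0$ and the grid points $d_k$ depend only on $w\in\mathbb R^m$ and $B$. With $\rho=\|w\|_\infty$, they satisfy*

$$\sum_k\lambda_k=\rho,\qquad\|d_k-w/\rho\|_\infty\le2^{1-B}\quad\text{whenever }\lambda_k>0.$$

*Proof.* For $\lambda\ge0$ and a binary word $a$, define the *weighted word* $[\lambda,a]:=\lambda\,(1,a_1,a_2,\dots)$. We identify grid numbers with their encodings by words of a fixed length. Networks can perform the following operations.

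- From $[\lambda,a]$ they can compute $[\lambda,\beta(a)]$ for any Boolean circuit $\beta$. Conjunction is realized by the minimum, and negation by $t\mapsto\lambda-t$.
- From $[\lambda,a]$ and $\nu\in[0,\lambda]$ they can compute $[\nu,a]$, by taking the minimum of each entry with $\nu$.
- They can concatenate words of equal weight. They can add two weighted words if one has weight zero, and the sum is the other word.

We first treat a single coordinate $w_l$. Start with the pair $[(\rho-w_l)/2,-1]$, $[(\rho+w_l)/2,1]$. Given a pair $[\lambda,a]$, $[\mu,b]$, put $\nu=\min\{\lambda,\mu\}$ and replace the pair by

$$\bigl[2\nu,\tfrac{a+b}2\bigr],\qquad[\lambda-\nu,a]+[\mu-\nu,b].$$

This step preserves the identities $\lambda+\mu=\rho$ and $\lambda a+\mu b=w_l$. After $j$ steps, the numbers of positive weight lie in $[-1,1]\cap2^{-j}\mathbb Z$, and they differ by $2^{1-j}$ if both weights are positive. After $B$ steps we thus have words $[t_l,a_l]$ and $[\rho-t_l,b_l]$ in which every number of positive weight is within $2^{1-B}$ of $w_l/\rho$.

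Next we combine the coordinates, as in the standard triangulation of a cube. Using minima and maxima, sort the $t_l$ into

$$0=:t_{(0)}\le t_{(1)}\le\dots\le t_{(m)}\le t_{(m+1)}:=\rho.$$

Put $\lambda_k=t_{(k+1)}-t_{(k)}$ and $\nu_{kl}=\min\{t_l,t_{(k+1)}\}-\min\{t_l,t_{(k)}\}$. Then $\nu_{kl}\in\{0,\lambda_k\}$, $\nu_{kl}\le t_l$, and $\lambda_k-\nu_{kl}\le\rho-t_l$. Hence we can form the words $[\nu_{kl},a_l]+[\lambda_k-\nu_{kl},b_l]$, which have weight $\lambda_k$. Their concatenation over $l$ is a word $[\lambda_k,d_k]$ with the asserted properties.

Finally, apply the circuit for $\gamma$ to each $[\lambda_k,d_k]$. Encode every entry of its output as $(a-b)/q$, with integers $a,b\ge0$ and $q\ge1$. Let $\beta_i$ be the binary digits of $q-1$. The equation

$$u+\sum_i2^i\min\{u,\lambda_k\beta_i\}=\lambda_k$$

is of the form (3.4) and has the solution $u=\lambda_k/q\le\lambda_k$. We can therefore compute $[u,a]$ and $[u,b]$, and $\lambda_k(a-b)/q$ is a fixed linear combination of their entries. □

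Interpolating a decoder in this way leaves an error proportional to $\|y\|$, which rules out both exact recovery and linear convergence. To remove it, we use an observation of Frank and Tardos [13]: a good simultaneous Diophantine approximation of a vector lies in every subspace of small height that contains the vector, and subtracting it creates a zero entry. Both properties survive the averaging in Lemma 4.1.

**Proposition 4.2.** *Let $\Sigma$ be a subspace model with a polynomial time exact decoder $\Delta_0$, and let $\theta\in(0,1)$ be rational. One can construct in polynomial time a network $\Delta_1$ with $\Delta_1(\mathbf Ax)=x$ for all $x\in\Sigma$. If $\Delta_0$ has constant $\kappa$, then*

$$\|\Delta_1(w)-x\|\le\kappa_1\|w-\mathbf Ax\|\qquad\text{for all }w\in\mathbb R^m,\ x\in\Sigma, \tag{4.1}$$

*where $\kappa_1=\kappa(1+\theta)/(1-\theta)$.*

*Proof.* Let $H$ be as in Lemma 2.3. Put $M=\lceil mH(1+1/\theta)\rceil$ and $Q=2^{m^2}(2M)^m$, and let $B$ be minimal with $2^{1-B}\le1/(2MQ)$. Proposition 2.5 assigns to each grid point $d$ a pair $(p,q)$ with $\|qd-p\|_\infty\le1/(2M)$ and $1\le q\le Q$. Apply Lemma 4.1 to $\gamma(d)=(\Delta_0(p)/q,\,p/q)$. This gives networks for

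$$\Phi(w):=\sum_k\frac{\lambda_k}{q_k}\Delta_0(p_k),\qquad\Psi(w):=w-\sum_k\frac{\lambda_k}{q_k}p_k.$$

Let $w\ne0$, and discard the indices with $\lambda_k=0$. The choice of $B$ implies

$$\|q_kw/\rho-p_k\|_\infty\le1/M<1. \tag{4.2}$$

Set

$$\mu_k=\frac{\lambda_k}\rho,\qquad x_k=\frac\rho{q_k}\Delta_0(p_k),\qquad r_k=w-\frac\rho{q_k}p_k.$$

Then $\sum\mu_k=1$, $\Phi(w)=\sum\mu_kx_k$, and $\Psi(w)=\sum\mu_kr_k$.

If $w_l/\rho\in\{0,\pm1\}$, then $q_kw_l/\rho$ is an integer, and by (4.2) the $l$-th entry of every $r_k$ vanishes. Thus the support of $\Psi(w)$ is a proper subset of the support of $w$, and the iterate $\Psi^m$ vanishes identically. We define

$$\Delta_1:=\sum_{i=0}^{m-1}\Phi\circ\Psi^i.$$

This is a network of polynomial size, and $\Delta_1=\Phi+\Delta_1\circ\Psi$.

Assume that $\Delta_0$ has constant $\kappa$, and fix a subspace $V$ of the model. We prove (4.1) for all $x\in V$ by induction on the size of the support of $w$. For $w=0$ it follows from (2.2). Let $w\neq0$, and put

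$$e=\|w-\mathbf Ax\|,\qquad J=\{k:p_k\in\mathbf AV\},\qquad\mu=\sum_{k\in J}\mu_k.$$

For $k\notin J$, Lemma 2.3 gives

$$\frac\rho{q_kH}\le\Bigl\|\frac\rho{q_k}p_k-\mathbf Ax\Bigr\|\le e+\|r_k\|. \tag{4.3}$$

Together with (4.2), this yields $\|r_k\|\le\sqrt m\,\rho/(Mq_k)\le\frac\theta{1+\theta}(e+\|r_k\|)$. Using also (2.1) for the vector $q_kx/\rho\in V$, we obtain

$$\|r_k\|\le\theta e,\qquad\|x_k-x\|\le\kappa(1+\theta)e=\kappa_1(1-\theta)e\qquad(k\notin J). \tag{4.4}$$

For $k\in J$, exactness of the decoder gives $x_k\in V$ and $\mathbf Ax_k=w-r_k$. Hence the vector $x':=\sum_{k\in J}\mu_k(x-x_k)$ lies in $V$, and

$$
\begin{aligned}
\Psi(w)-\mathbf Ax'&=\mu(w-\mathbf Ax)+\sum_{k\notin J}\mu_kr_k,\\
\Delta_1(w)-x&=\bigl(\Delta_1(\Psi(w))-x'\bigr)+\sum_{k\notin J}\mu_k(x_k-x).
\end{aligned} \tag{4.5}
$$

The induction hypothesis for $\Psi(w)$ and $x'$, combined with (4.4), now shows that

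$$\|\Delta_1(w)-x\|\le\kappa_1\bigl(\mu+(1-\mu)\theta\bigr)e+\kappa_1(1-\mu)(1-\theta)e=\kappa_1e.$$

If $\Delta_0$ is merely exact, we use the same induction for $w=\mathbf Ax$. For $w=0$ we have $x=\Delta_0(0)=0$. For $w\ne0$, an index $k\notin J$ would satisfy $\|r_k\|\le\theta e=0$, in contradiction to (4.3). Thus all indices lie in $J$, and (4.5) gives $\Psi(w)=\mathbf Ax'$ and $\Delta_1(w)=x$. □

**Theorem 4.3.** *For a family of matrices $\mathbf A$ and subspace models $\Sigma$, the following statements are equivalent:*

(1) *There is a polynomial time exact decoder.*

(2) *There is a linearly convergent polynomial time method.*

(3) *One can construct in polynomial time a lifted $\ell^1$-functional for which every $x^\dagger\in\Sigma$ is the unique $\mathrm R$-minimizing solution of $\mathbf Ax=\mathbf Ax^\dagger$.*

(4) *One can construct in polynomial time a lifted $\ell^1$-functional for which every $x^\dagger\in\Sigma$ satisfies the range condition and the linear estimates (3.2), for all $\delta\ge0$ and with constants independent of $x^\dagger$.*

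*If the method in Item 2 has constant $\kappa$, then (3.2) can be achieved with*

$$c=10\kappa+\|\mathbf A^+\|. \tag{4.6}$$

*Proof.* Item 4 with $\delta=0$ gives Item 3. Item 3 implies Item 1, because minimizing (1.5) subject to $\mathbf Ax=p$ is a linear program of polynomial size. The implication 2 $\implies$ 1 follows from Lemma 2.4.

Now assume Item 1, and let $\Delta_1$ be the network of Proposition 4.2 with $\theta=1/19$. It is exact on $\mathbf A\Sigma$, so (4.1) holds with $\kappa_1$ equal to its Lipschitz bound. If a method with constant $\kappa$ is given, we start from the decoder of Lemma 2.4 and obtain $\kappa_1=10\kappa$.

We make the network odd and, in the manner of [24], consistent with the data, by setting

$$\Delta(y):=(\mathbf I-\mathbf A^+\mathbf A)\frac{\Delta_1(y)-\Delta_1(-y)}2+\mathbf A^+y.$$

The matrix $\mathbf A^+$ is rational and computable in polynomial time. We have $\mathbf A\Delta(y)=y$ for $y\in\operatorname{ran}(\mathbf A)$. Since $\mathbf I-\mathbf A^+\mathbf A$ is an orthogonal projection and $\Sigma=-\Sigma$,

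$$\|\Delta(y)-x^\dagger\|\le(\kappa_1+\|\mathbf A^+\|)\|y-\mathbf Ax^\dagger\|\qquad\text{for }y\in\mathbb R^m,\ x^\dagger\in\Sigma. \tag{4.7}$$

Let $f$ be the seminorm of Proposition 3.4. For rational $y$, we can compute $\Delta(y)$ in polynomial time by minimizing $f(y,\cdot)$, which proves Item 2. Finally, define the lifted $\ell^1$-functional

$$\mathrm R(x):=\|x\|_1+2f(\mathbf Ax,x).$$

By (3.6) and the triangle inequality,

$$\mathrm R(x)\ge\mathrm R(\Delta(\mathbf Ax))+\|x-\Delta(\mathbf Ax)\|_1\qquad\text{for all }x.$$

Every $\mathrm R$-minimizing vector therefore satisfies $x=\Delta(\mathbf Ax)$. Thus (4.7) implies (3.1) with $c=\kappa_1+\|\mathbf A^+\|$, and Lemma 3.1 yields Item 4 and (4.6). □

*Remark* 4.4. (1) If $\Sigma\ne\{0\}$, then (2.2) gives $\kappa\ge1/\|\mathbf A\|$, so that $c\le(10+\|\mathbf A\|\|\mathbf A^+\|)\kappa$. For orthonormal rows this is $11\kappa$. If one starts from a decoder satisfying (2.1), the factor $10$ in (4.6) can be replaced by any number greater than one.

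(2) A valid constant $K$ in (3.2) is obtained by setting $v=0$ in (1.5). With $\alpha=2\delta/K$, both regularization methods have error at most $2c\delta$.

(3) Choose a rational matrix $\mathbf S$ with kernel $\operatorname{ran}(\mathbf E)$. Minimizing (1.5) subject to $\mathbf Ax=y$ is equivalent to

$$\|(x,z)\|_1\to\min\qquad\text{subject to }\mathbf Ax=y,\quad\mathbf S(z-\mathbf Dx)=0.$$

This is ordinary $\ell^1$-minimization for an enlarged system. The added equations are homogeneous and require no further measurements.

## 5 Application to Compressed Sensing

If $m<2s\le N$, the kernel of $\mathbf A$ contains the difference of two distinct $s$-sparse vectors, and no method can recover both. Lifted $\ell^1$-regularization attains this elementary bound.

**Theorem 5.1.** *Let $2s\le N$, and let $\mathbf A$ be the $2s\times N$ matrix with entries $\mathbf A_{ij}=j^{\,i}$, where $0\le i<2s$ and $1\le j\le N$. In time polynomial in $N$ one can construct a lifted $\ell^1$-functional such that every $s$-sparse $x^\dagger\in\mathbb R^N$ is the unique $\mathrm R$-minimizing solution of $\mathbf Ax=\mathbf Ax^\dagger$. The residual method and Tikhonov regularization converge linearly, uniformly over all such $x^\dagger$.*

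*Proof.* By Theorem 4.3 it suffices to give an exact decoder, and we recall Prony's. Let $p=\mathbf Ax$ with $x$ being $s$-sparse. Compute a non-zero solution $(\xi_0,\dots,\xi_s)$ of the $s$ equations

$$\sum_{k=0}^s\xi_kp_{i+k}=0,\qquad0\le i<s,$$

and put $\xi(t)=\sum_k\xi_kt^k$. The equations state that $\sum_jx_j\xi(j)j^{\,i}=0$ for $0\le i<s$. Vandermonde matrices with distinct nodes are invertible, so $\xi$ vanishes on the support of $x$. It has at most $s$ zeros in $\{1,\dots,N\}$, and the corresponding columns of $\mathbf A$ are independent. Solving the linear system on these columns yields $x$. If that system is inconsistent, the decoder returns zero. All steps take polynomial time. □

The constants in Theorem 5.1 are large for any method, since this matrix is badly conditioned on sparse vectors. Good constants are provided by the restricted isometry property. For sparse vectors this property implies the range condition [14, Proposition 5.3]. With lifted functionals, it does so for every subspace model onto which one can project efficiently.

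**Theorem 5.2.** *Let $\Sigma$ be a subspace model in which a nearest point to a given rational vector can be computed in polynomial time. Assume that*

$$\tfrac34\|x\|^2\le\|\mathbf Ax\|^2\le\tfrac54\|x\|^2\qquad\text{for }x\in\Sigma+\Sigma+\Sigma. \tag{5.1}$$

*Then Item 4 of Theorem 4.3 holds with $c=60+\|\mathbf A^+\|$.*

*Proof.* We use the projected Landweber iteration (see [3]). Start with $x_0=0$. Round $x_t+\mathbf A^*(y-\mathbf Ax_t)$ to a point $b_t$ of a fixed dyadic grid, with error at most $\delta/10$, and let $x_{t+1}$ be a nearest point to $b_t$ in $\Sigma$.

For $h_t=x_t-x^\dagger$, the inequality $\|x_{t+1}-b_t\|\le\|x^\dagger-b_t\|$ reads $\|h_{t+1}\|^2\le2\langle b_t-x^\dagger,h_{t+1}\rangle$. Up to the rounding error,

$$b_t-x^\dagger=(\mathbf I-\mathbf A^*\mathbf A)h_t+\mathbf A^*(y-\mathbf Ax^\dagger).$$

Applying (5.1) on the span of $x^\dagger$, $x_t$, $x_{t+1}$, we find

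$$\|h_{t+1}\|\le\tfrac12\|h_t\|+\bigl(\sqrt5+\tfrac15\bigr)\delta\le\tfrac12\|h_t\|+\tfrac52\delta.$$

Since $\|h_0\|\le2(\|y\|+\delta)$, the error is at most $6\delta$ after $O(\log(2+\|y\|/\delta))$ steps. The rounding keeps all numbers of polynomial length. Theorem 4.3 applies with $\kappa=6$. □

*Remark* 5.3. An example is the tree model for wavelet coefficients, in which the support lies in a rooted subtree with $s$ nodes of a binary tree. Nearest points are computable in polynomial time [5]. A random matrix with entries $\pm1/\sqrt m$, where $m=O(s)$ is a square, satisfies (5.1) with high probability [2], and also $\|\mathbf A^+\|\le1$ when $N/m$ is large. Thus a convex program of polynomial size recovers all tree-sparse vectors from $O(s)$ measurements with an absolute error constant.

### General Models

We now drop all structural assumptions on $\Sigma$, so that matrices and tensors of low rank are included. The functional is then a series whose terms act on different scales.

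**Theorem 5.4.** *Let $\Sigma$ be any model that admits a linearly convergent polynomial time method with constant $\kappa$, and let a rational $\bar\kappa\ge2\kappa+\|\mathbf A^+\|$ be given. Then there is a norm $\mathrm R$, computable at rational points to $k$ digits in time polynomial in $k$ and the input length, for which Lemma 3.1 applies with $c=10\bar\kappa$.*

*Approximate minimization suffices, in the following sense. Let $\delta_k=m2^{-k}$ for $k\ge0$. There are positive rationals $\sigma_k$, computable in time polynomial in $k$, such that*

$$\|x-x^\dagger\|\le5\bar\kappa\,\delta_k\|\mathbf Ax\|_\infty+\frac2{\sigma_k}\bigl(\mathrm R(x)-F(\mathbf Ax)\bigr) \tag{5.2}$$

*whenever $x^\dagger\in\Sigma$ and $\|\mathbf A(x-x^\dagger)\|\le\delta_k\|\mathbf Ax\|_\infty$. Here $F$ is defined by (3.3).*

*Proof.* Apply Lemma 4.1 with $B=k+1$ and $\gamma(d)=\mathcal M(d,2\delta_k)$, and let $\Gamma_k$ be the odd part of the resulting network. Write $\rho=\|y\|_\infty$. The grid points used for $y$ are within Euclidean distance $\delta_k$ of $y/\rho$. Therefore

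$$\|\Gamma_k(y)-x^\dagger\|\le2\kappa\delta_k\rho\qquad\text{if }x^\dagger\in\Sigma\text{ and }\|y-\mathbf Ax^\dagger\|\le\delta_k\rho. \tag{5.3}$$

Let $f_k$ be the seminorm that Proposition 3.4 assigns to $\Gamma_k$, and define the seminorm

$$\mathrm R_k(x):=\min_{x'}\Bigl(f_k(\mathbf Ax,x')+\max\bigl\{\|x-x'\|,\ \bar\kappa\delta_k\|\mathbf Ax\|_\infty\bigr\}\Bigr).$$

By (3.6), the minimum is attained at $x'=\Gamma_k(\mathbf Ax)$. With $y=\mathbf Ax$, this means

$$\mathrm R_k(x)=f_k(y,\Gamma_k(y))+\max\{\|x-\Gamma_k(y)\|,\ \bar\kappa\delta_k\rho\}. \tag{5.4}$$

Setting all auxiliary variables to zero gives a computable bound for $\mathrm R_k$. We can therefore choose $\sigma_k$ in polynomial time with $\sigma_{k+1}\le\sigma_k/3$ and $\sigma_k\mathrm R_k(x)\le2^{-k}\|x\|$. Put $\mathrm R=\sum_k\sigma_k\mathrm R_k$. Formula (5.4) shows that $\mathrm R$ is a norm, and that it can be evaluated as claimed by truncating the series.

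Let $x$ and $x^\dagger$ be as in (5.2), and put $\bar x=x^\dagger+\mathbf A^+(y-\mathbf Ax^\dagger)$. Then $\mathbf A\bar x=y$, and (5.3) gives $\|\bar x-\Gamma_l(y)\|\le\bar\kappa\delta_l\rho$ for $l\le k$. By (5.4), the difference $\mathrm R_l(x)-\mathrm R_l(\bar x)$ is non-negative for $l<k$. It is at least $\|x-\bar x\|-2\bar\kappa\delta_k\rho$ for $l=k$, and at least $-\|x-\bar x\|$ for $l>k$. Since $\sum_{l>k}\sigma_l\le\sigma_k/2$,

$$\mathrm R(x)-F(y)\ge\mathrm R(x)-\mathrm R(\bar x)\ge\sigma_k\bigl(\tfrac12\|x-\bar x\|-2\bar\kappa\delta_k\rho\bigr).$$

Together with $\|\bar x-x^\dagger\|\le\bar\kappa\delta_k\rho$, this proves (5.2).

It remains to verify (3.1). Let $x$ be $\mathrm R$-minimizing and $e=\|\mathbf A(x-x^\dagger)\|$. If $e=0$, let $k\to\infty$ in (5.2). If $0<e\le m\rho$, choose $k$ with $e\le\delta_k\rho<2e$ and obtain $\|x-x^\dagger\|\le10\bar\kappa e$. If $e>m\rho$, then (5.2) for $k=0$ and the element $0\in\Sigma$ gives $\|x\|\le5\bar\kappa e$, while (2.2) gives $\|x^\dagger\|\le2\kappa e\le\bar\kappa e$. □

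## Appendix: Proof of Lemma 2.4

Put $\Delta_0(0)=0$, which satisfies the required estimate by (2.2). For $p\in\mathbb Z^m\setminus\{0\}$, let

$$\delta_0=\min\Bigl\{\frac1{3NH},\frac1{7\kappa H^4}\Bigr\},\qquad\delta_j=2^j\delta_0,\qquad x_j=\mathcal M(p,\delta_j)$$

for $0\le j\le n$, where $n$ is minimal with $\delta_n\ge\|p\|$. Call an index $i$ *admissible* if $\|x_i-x_j\|\le2\kappa\delta_j$ for all $i\le j\le n$. The index $n$ is admissible. Let $\tilde x=x_i$ for the smallest admissible $i$.

Let $x\in\Sigma$ and $e=\|p-\mathbf Ax\|$. Every $j$ with $\delta_j\ge e$ is admissible, and consequently

$$\|\tilde x-x\|\le\|\tilde x-x_j\|+\|x_j-x\|\le3\kappa\delta_j.$$

This bounds the error by $3\kappa\delta_0$ if $e=0$, and by $6\kappa e$ if $\delta_0\le e\le\delta_n$. In particular, the choice $x=0$ gives $\|\tilde x\|\le6\kappa\|p\|$. If $e>\delta_n$, then $\|p\|<e$, and (2.2) gives $\|x\|\le2\kappa e$. Hence

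$$\|\tilde x-x\|\le8\kappa e\qquad\text{whenever }e\ge\delta_0. \tag{A.1}$$

Now replace each entry of $\tilde x$ by the rational number with denominator at most $H^2$ that lies within distance $3\kappa\delta_0$ of it, if there is one. Since $3\kappa\delta_0<1/(2H^4)$, such a number is unique and can be found in polynomial time by continued fractions [23, Section 6.3]. Let $\Delta_0(p)$ be the resulting vector. By Lemma 2.3, $\Delta_0$ is an exact decoder. Moreover,

$$\|\Delta_0(p)-\tilde x\|\le3\kappa\delta_0\sqrt N\le\kappa/H. \tag{A.2}$$

Let $V$ be a subspace of the model that contains $x$. If $p\notin\mathbf AV$, then $e\ge1/H\ge\delta_0$, and (A.1) and (A.2) give $\|\Delta_0(p)-x\|\le9\kappa e$. If $p\in\mathbf AV$, then $\Delta_0(p)\in V$ and $\mathbf A\Delta_0(p)=p$, so (2.2) gives $\|\Delta_0(p)-x\|\le\kappa e$. □
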